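# Probabilistic bounds with optimal exponent for robust counterpart optimization: Products of uncertain parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficients of an optimization model are often products of uncertain quantities, and one quantity may enter many coefficients. The constraint is then nonconcave in its parameters, and the standard *a priori* bounds of robust counterpart optimization do not apply. We consider multilinear constraints of degree at most $d$ in independent, mean-zero parameters supported on $[-1,1]$. Let $N$ be the total number of parameter occurrences. We prove that a solution protected by an interval + polyhedral set of integer size $\Gamma\ge d$ is infeasible with probability at most $\exp(-(\Gamma-d+1)^2/2dN)$, for all coefficient signs and all patterns of shared parameters. A stronger form of the bound has the optimal exponent over this class and reduces to a bound of Guzman, Matthews and Floudas when $d=1$. For the class of constraints with $m$ terms, the smallest budget that guarantees risk $\epsilon$ is asymptotic to $d\sqrt{2m\ln(1/\epsilon)}$ as $\epsilon\to0$ with $\ln(1/\epsilon)=o(m)$. We also give bounds for parameters with bounded means and, under symmetric distributions, for sums of separately concave functions of at most $d$ parameters.

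## 1. Introduction

A robust counterpart requires a constraint to hold throughout an uncertainty set. Soyster (1973) took this set to be the whole support of the parameters. Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) showed that much smaller sets already make violation improbable. In particular, a linear constraint with $m$ independent coefficients needs protection against only about $\sqrt m$ simultaneous deviations. Li et al. (2012) carried these guarantees over to other sets. Guzman et al. (2016) tightened them and allowed inexactly known means, and they left nonlinearly participating parameters for future work.

Bertsimas et al. (2021) obtained guarantees for constraints that are concave in the parameters. Concavity excludes even the product of a price and a yield. The difficulty is that a small uncertainty set may itself have probability zero. For a concave constraint, a hyperplane separates the set from the violating points, and a linear tail bound applies. For products there need be no such hyperplane. Treating each product as a new coefficient does not help, because products with a common factor are dependent.

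Other work controls polynomial uncertainty in different ways. Ben-Tal et al. (2009) and Cheung et al. (2012) constructed special safe approximations of quadratically perturbed chance constraints. The inequalities of Kim and Vu (2000) and Schudy and Sviridenko (2011) bound polynomial tails through expected derivatives or variances, with constants that grow rapidly with the degree. Closer in spirit to our approach, Janson et al. (2004) and Harel et al. (2022) relate upper tails to the largest mean attainable by fixing a few variables, for polynomials with nonnegative coefficients in Bernoulli variables. For signed coefficients, Tsang et al. (2013) showed that a Boolean-valued polynomial with $m$ monomials is constant on an affine subspace of codimension $O(\sqrt m)$. These results do not determine the size of the uncertainty set that a given risk requires.

We show that the linear guarantee extends to all multilinear constraints. Apart from rounding the budget, a constraint with $m$ terms of degree $d$ obeys the Chernoff bound for $m$ products with *no* common parameters. Thus neither dependence nor cancellation among the terms worsens the optimal exponent. To our knowledge, this is the first such guarantee for the standard uncertainty sets, even for bilinear constraints.

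## 2. Background

We consider one constraint and omit its index. Write each uncertain parameter as $\tilde p_k=p_k+\xi_k\hat p_k$, where $\xi_1,\dots,\xi_n$ are independent and supported on $[-1,1]$. A *multilinear* constraint has the form

$$
g(x,\xi)=a_0(x)+\sum_{S\in J}a_S(x)\,\xi^S\le0,\qquad \xi^S:=\prod_{k\in S}\xi_k. \tag{1}
$$

Here $J$ is a family of distinct nonempty subsets of $\{1,\dots,n\}$, called *terms*, each with at most $d$ elements. The dependence on $x$ is arbitrary, and $x$ may have integer components. When $x$ is fixed we write $g(\xi)$. Define

$$
D_k:=|\{S\in J:k\in S\}|,\qquad N:=\sum_kD_k=\sum_{S\in J}|S|\le d|J|.
$$

Parameters with $D_k=0$ are discarded.

The polyhedral set (P) is $\{\|\xi\|_1\le\Gamma\}$ and the ellipsoidal set (E) is $\{\|\xi\|_2\le\Omega\}$. Their intersections with $[-1,1]^n$ are the interval + polyhedral set (IP) and the interval + ellipsoidal set (IE). If we put $\Gamma:=\Omega^2$ in the ellipsoidal cases, all four contain the IP set of size $\Gamma$. Feasibility in any of the four robust counterparts therefore implies

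$$
g(u)\le0\quad\text{for every }u\in[-1,1]^n\text{ with at most }\Gamma\text{ nonzero entries}. \tag{2}
$$

For multilinear $g$, it is enough to check (2) on $\{-1,0,1\}^n$. Box sets are not considered here.

Let

$$
I(\tau):=\tfrac12\big[(1+\tau)\ln(1+\tau)+(1-\tau)\ln(1-\tau)\big]\ge\tau^2/2,\qquad 0\le\tau\le1.
$$

For $d=1$, mean-zero parameters and P or IP sets, the bounds labeled (BS1) and (GMF2) by Guzman et al. (2016) are, respectively,

$$
\exp\!\big(-\Gamma^2/2|J|\big)\qquad\text{and}\qquad\exp\!\big(-|J|\,I(\Gamma/|J|)\big).
$$

## 3. Preliminaries

The main proof has two parts. If violation is too probable, then every monomial has a small mean conditional on violation. Given such small means, a sparse point can be found at which $g$ is at least its conditional mean, and this contradicts (2). This section constructs the sparse point.

Fix $\tau\in(0,1)$ and, for $y\in[0,2]$, set

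$$
\eta:=\frac{(1+\sqrt{1-\tau})^2}{4},\qquad f(y):=\frac{6+3y+y^2}{4},
$$

$$
h(y):=2(1-\eta)+\eta f(y),\qquad v(y):=\Big(1-\frac y2\Big)h(y).
$$

Then $0<\eta<1$, the function $h$ is increasing, $h\ge3/2$, and $v\ge0$.

**Lemma 1.** *For $0\le t\le y<2$:*

*(i) $\tau+2\eta y\le(1-y/2)^{-1}$;*

*(ii) $v(y)\le2$ and $\eta y\,(v(y)-1)\le\frac12\min\{y,1\}$;*

*(iii) $\tau+\eta\,[\,2t+(y-t)v(y)\,]\le h(t)$;*

*(iv) $-\ln(1-\tau^2)\ge\tau\ln(1+\tau)/\eta$.*

*Proof.* (i) Put $\sigma=\sqrt\eta$ and $\kappa=1-y/2$. Since $\tau=4\sigma(1-\sigma)$, the left side equals $4\sigma-4\sigma^2\kappa$. This is at most $1/\kappa$ because $(2\sigma\kappa-1)^2\ge0$.

(ii) We have $(2-y)f(y)=(12-y^2-y^3)/4\le3$, so

$$
v(y)=(1-\eta)(2-y)+\eta\,\frac{12-y^2-y^3}{8}\le2-\frac\eta2.
$$

Hence $\eta(v(y)-1)\le\eta(1-\eta/2)\le1/2$, which settles $y\le1$. For $y\ge1$ the same formula gives $v(y)\le5/4$, and so $\eta y(v(y)-1)\le1/2$.

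(iii) Part (i) at $y=1$ gives $\tau\le2(1-\eta)$. It therefore suffices to prove

$$
(y-t)v(y)\le f(t)-2t=\frac{(2-t)(3-t)}4.
$$

With $y=t+s(2-t)$ and $s\in[0,1)$, this becomes

$$
s(1-s)(2-t)\,h(y)\le\frac{3-t}2.
$$

As $h$ is a convex combination of the constant $2$ and $f$, we check these two functions separately. For the constant, use $s(1-s)\le1/4$. For $f$, convexity and $f(2)=4$ give $f(y)\le f(t)+s(4-f(t))$. Using also $s^2(1-s)\le4/27$ and $(2-t)f(t)\le3$, we obtain

$$
s(1-s)(2-t)f(y)\le(2-t)\,\frac{11f(t)+64}{108}\le\frac{161-64t}{108}\le\frac{3-t}2.
$$

(iv) We use the standard inequalities $\ln(1+\tau)\le\tau/\sqrt{1+\tau}$ and $-\ln q\ge2(1-q)/(1+q)$ for $0<q\le1$. Put $s=\sqrt{1-\tau}$, $\omega=(1+\tau)^{1/4}$ and $q=s\omega^2=\sqrt{1-\tau^2}$. Then

$$
-\ln(1-\tau^2)\ge\frac{4\tau^2}{(1+s\omega^2)^2},\qquad\frac{\tau\ln(1+\tau)}{\eta}\le\frac{4\tau^2}{\omega^2(1+s)^2}.
$$

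Finally, $\omega(1+s)-(1+s\omega^2)=(\omega-1)(1-s\omega)\ge0$. $\square$

The next lemma is a weighted, sparse counterpart of Håstad's (2000) theorem that a system of parity equations with at most $D$ occurrences per variable admits an advantage of order $1/D$ over a random assignment; see also Barak et al. (2015). We select terms so that no sum modulo 2 of two or more of them is again a term. This device was used by Crowston et al. (2010). The selection rule below also controls the number of terms selected, without losing a constant factor.

**Lemma 2.** *Given $\tau\in(0,1)$, let $y_k:=\tau(D_k-1)/\eta$ and suppose that $y_k<2$ for all $k$. Then for any real coefficients $a_S$ there is $u\in\{-1,0,1\}^n$, with at most $d\lceil\tau N/d\rceil$ nonzero entries, such that*

$$
\sum_{S\in J}a_Su^S\ge\frac\tau d\sum_{S\in J}|a_S|\sum_{k\in S}\Big(1-\frac{y_k}2\Big). \tag{3}
$$

*Proof.* Identify sets with vectors in $\mathbb F_2^n$, so that $+$ denotes symmetric difference. We build a family $F\subseteq J$ one term at a time, starting from the empty family. Let $H$ be its linear span and $K$ its union. The *remainder* of a term $S$ is $R(S):=S\setminus K$.

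Call $S$ *available* if $R(S)\ne\emptyset$ and $S$ is the only member of $J$ in the coset $S+H$. Initially every term is available, and a term that becomes unavailable stays so. Only available terms are added to $F$.

*Step 1: from $F$ to a point.* An available term $S$ lies outside $H$. Adding it changes the span to $H\cup(S+H)$, whose only new member of $J$ is $S$. Hence $F$ is always linearly independent and $H\cap J=F$.

Set $u_k=0$ for $k\notin K$. Choose the other entries uniformly among the sign vectors satisfying $u^S=\operatorname{sgn}a_S$ for all $S\in F$, where $\operatorname{sgn}0:=1$. Linear independence makes this possible. A term outside $F$ either is not contained in $K$, in which case $u^S=0$, or is contained in $K$ but is not in $H$, in which case $\mathbf E[u^S]=0$. Thus some $u$ with at most $d|F|$ nonzero entries satisfies

$$
\sum_{S\in J}a_Su^S\ge\sum_{S\in F}|a_S|. \tag{4}
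$$

*Step 2: the selection rule.* At any stage, define

$$
W:=\frac\tau d\sum_{S\text{ available}}|a_S|\sum_{k\in R(S)}\Big(1-\frac{y_k}2\Big),\qquad A:=\frac\tau d\sum_{S\text{ available}}|R(S)|.
$$

Initially $W$ is the right side of (3) and $A=\tau N/d$. For a nonempty set $R$, let $\bar y_R$ be the average of the $y_k$ over $R$, and put

$$
c(R):=\min\Big\{(1-\bar y_R/2)^{-1},\ \min_{k\in R}h(y_k)\Big\}\ge1.
$$

Select an available term $S$ that maximizes $|a_S|/c(R(S))$. Denote the maximum by $z$, and write $R=R(S)$. Every available term $S'$ then has two properties:

- (a) Its contribution to $W$ is at most $z$ times its contribution to $A$, and hence at most $z\tau$.
- (b) For each $k\in R(S')$, we have $|a_{S'}|(1-y_k/2)\le z\,v(y_k)$.

In particular, $W\le zA$. Let $\Delta W,\Delta A\ge0$ be the decreases caused by adding $S$ to $F$. We claim that

$$
\Delta W\le|a_S|\qquad\text{and}\qquad z+\Delta W-z\,\Delta A\le|a_S|. \tag{5}
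$$

In proving this, $H$, $K$ and the remainders refer to the stage before $S$ is added. The cosets of $H$ fall into pairs $\{C,C+S\}$. Let $p$ be the number of pairs, other than $\{H,S+H\}$, in which both cosets meet $J$. Choose one term from each coset of these pairs. This gives $p$ disjoint pairs of terms $\{S',S''\}$, none containing $S$.

For each such pair, $(S'+S'')\setminus K=R$. So each $k\in R$ belongs to exactly one member of the pair. Consequently, exactly $D_k-1-p$ unpaired terms other than $S$ contain $k$. With $t:=\tau p/\eta$, we have

$$
0\le\tau(D_k-1-p)=\eta\,(y_k-t)\qquad\text{for all }k\in R.
$$

An available term other than $S$ lies outside $H\cup(S+H)$ and is the only term in its coset. If it is unpaired, it is therefore still the only term in its coset after the span is enlarged. The decreases thus have two sources:

- The term $S$ and the available paired terms lose their whole contributions. There are at most $1+2p$ of them, and (a) applies to each.
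- Every other available term loses only those elements of its remainder that lie in $R$. Each lost element $k$ adds $\tau/d$ to $\Delta A$ and, by (b), at most $z\,v(y_k)\tau/d$ to $\Delta W$.

Since $|R|\le d$, it follows that

$$
\Delta W\le\frac z{|R|}\sum_{k\in R}\Big(\tau+\eta\,[\,2t+(y_k-t)v(y_k)\,]\Big).
$$

By $v\le2$ and Lemma 1(i), the right side is at most $z(\tau+2\eta\bar y_R)\le z(1-\bar y_R/2)^{-1}$. By Lemma 1(iii), it is also at most $zh(t)\le z\min_{k\in R}h(y_k)$. Hence $\Delta W\le z\,c(R)=|a_S|$.

By (a), the first source makes a nonpositive contribution to $\Delta W-z\,\Delta A$. Lemma 1(ii) then gives

$$
\Delta W-z\,\Delta A\le\frac z{|R|}\sum_{k\in R}\eta\,y_k\max\{v(y_k)-1,0\}\le\frac z2\min\{\bar y_R,1\}.
$$

Now $1+\bar y_R/2\le(1-\bar y_R/2)^{-1}$ and $3/2\le h$, so $1+\frac12\min\{\bar y_R,1\}\le c(R)$. This proves (5).

*Step 3: the number of selections.* We prove the following by induction on the integer $r\ge0$. From any stage, if $\lambda\in[0,1]$ and $\lambda A\le r$, then at most $r$ further selections increase $\sum_{S\in F}|a_S|$ by at least $\lambda W$.

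If $\lambda A=0$, then $\lambda W=0$ and there is nothing to prove. Otherwise $r\ge1$. Select $S$ as in Step 2, and let $W',A'$ be the new values. It suffices to find $\lambda'\in[0,1]$ with

$$
\lambda'A'\le r-1\qquad\text{and}\qquad\lambda W-\lambda'W'\le|a_S|.
$$

If $\lambda A'\le r-1$, take $\lambda'=\lambda$ and use the first inequality in (5). Otherwise take $\lambda'=(r-1)/A'<\lambda$. Then $(\lambda-\lambda')A\le1-\lambda'\Delta A$, and so

$$
\begin{aligned}
\lambda W-\lambda'W'&=(\lambda-\lambda')W+\lambda'\Delta W\\
&\overset{1}{\le}(1-\lambda')z+\lambda'(z+\Delta W-z\,\Delta A)\\
&\overset{2}{\le}|a_S|,
\end{aligned}
$$

where relation 1 uses $W\le zA$, and relation 2 uses (5) and $z\le|a_S|$.

Apply this at the initial stage with $\lambda=1$ and $r=\lceil\tau N/d\rceil$. Together with (4), it proves (3). $\square$

## 4. A Priori Bounds

The bounds are arranged by the form of the constraint and the information available on its parameters.

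### 4.1. The constraint is multilinear and the means are known

**Theorem 1.** *Given that the $\xi_k$ are independent and supported on $[-1,1]$ with $\mathbf E[\xi_k]=0$, let $g$ have the form (1) and satisfy (2). Put $\gamma:=\lfloor\Gamma\rfloor-d+1$. Then for every $\theta\ge0$,*

$$
\Pr\{g(\xi)>0\}\le\exp\Big(-\theta\gamma+\frac Nd\ln\cosh(\theta d)\Big). \tag{6}
$$

*In particular, for $0\le\gamma<N$,*

$$
\Pr\{g(\xi)>0\}\le\exp\Big(-\frac Nd\,I\Big(\frac\gamma N\Big)\Big)\le\exp\Big(-\frac{\gamma^2}{2dN}\Big). \tag{ML1}
$$

*Proof.* We fix $d$ and prove (6) by induction on $N$, for all real $\Gamma$ at once. For $\gamma\le0$ the bound is at least 1. If $\gamma\ge\max\{N,1\}$, then $g$ depends on at most $\Gamma$ parameters, and (2) makes the probability zero. These cases include $N=0$.

Now suppose $0<\gamma<N$, and put $\tau=\gamma/N$. The right side of (6) is smallest when $\tanh(\theta d)=\tau$, so it suffices to treat this $\theta$. We then have

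$$
L:=\ln\cosh(\theta d)=-\tfrac12\ln(1-\tau^2),\qquad\theta d=\ln(1+\tau)+L,
$$

and the bound equals $B:=\exp(-(N/d)I(\tau))$. Let $V$ be the event $\{g(\xi)>0\}$, and assume for a contradiction that $\Pr\{V\}>B$.

Fix a nonempty set $T$ of parameters at arbitrary values in $[-1,1]$. What remains is a multilinear polynomial whose terms are the distinct nonempty sets $S\setminus T$. It has at most $N-\sum_{k\in T}D_k$ parameter occurrences and satisfies (2) with $\Gamma-|T|$ in place of $\Gamma$. With $y_k$ as in Lemma 2, define

$$
\rho_T:=\frac1d\sum_{k\in T}\Big(1-\frac{y_k}2\Big).
$$

Then

$$
\begin{aligned}
\Pr\{V\mid\xi_T\}&\overset{1}{\le}B\exp\sum_{k\in T}\Big(\theta-\frac{D_kL}d\Big)\\
&=B\exp\Big(\frac1d\sum_{k\in T}\big[\ln(1+\tau)-(D_k-1)L\big]\Big)\\
&\overset{2}{\le}B\,(1+\tau)^{\rho_T},
\end{aligned}
\tag{7}
$$

where relation 1 uses independence and the induction hypothesis, and relation 2 uses Lemma 1(iv).

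First take $T=\{k\}$ and average (7) over $\xi_k$. Since $\Pr\{V\}>B$, we get $\rho_{\{k\}}>0$. Thus $y_k<2$ for every $k$, and Lemma 2 is applicable.

Next take $T=S\in J$. Then $0<\rho_S\le1$, so $(1+\tau)^{\rho_S}\le1+\tau\rho_S$. The two variables $1\pm\xi^S$ are nonnegative, depend only on $\xi_S$, and have mean 1. Multiplying (7) by either one and taking expectations gives

$$
\mathbf E\big[(1\pm\xi^S)\mathbf 1_V\big]\le B(1+\tau\rho_S)\le\Pr\{V\}(1+\tau\rho_S).
$$

Therefore $|\mathbf E[\xi^S\mid V]|\le\tau\rho_S$. For the point $u$ supplied by Lemma 2,

$$
0<\mathbf E[g(\xi)\mid V]\le a_0+\sum_{S\in J}|a_S|\,\tau\rho_S\le g(u).
$$

But $u$ has at most $d\lceil\gamma/d\rceil\le\gamma+d-1\le\Gamma$ nonzero entries, which contradicts (2). This proves (6). Minimizing over $\theta$ gives (ML1). $\square$

**Corollary 1.1.** *For constraint (1) with independent, mean-zero parameters on $[-1,1]$, a violation probability of at most $\epsilon\in(0,1)$ is guaranteed by a P or IP set with*

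$$
\Gamma\ge d+\sqrt{2dN\ln(1/\epsilon)},
$$

*and by an E or IE set whose $\Omega^2$ satisfies the same inequality.*

*Proof.* Use (6) with $\theta=\gamma/(dN)$, together with $\ln\cosh s\le s^2/2$ and $\gamma>\Gamma-d$. $\square$

*Remark 1.* For $d=1$ and integer $\Gamma$, we have $N=|J|$ and $\gamma=\Gamma$. The two bounds in (ML1) are then exactly (GMF2) and (BS1).

*Remark 2.* Theorem 1 is also a tail inequality for an arbitrary multilinear polynomial. The probability that the polynomial exceeds its maximum over the vectors in $\{-1,0,1\}^n$ with at most $\Gamma$ nonzero entries is bounded by (ML1). No constant multiplies this threshold.

**Example 1.** Consider the constraint

$$
\sum_{j=1}^{1000}\tilde p_j\,\tilde p_{j+1}\,x_j\le b,\qquad\tilde p_j=1+0.1\,\xi_j,
$$

with cyclic indices and independent, mean-zero $\xi_j\in[-1,1]$. Expansion gives 1000 linear and 1000 bilinear terms, so $d=2$ and $N=3000$. Selecting $\Gamma=191$ gives $\gamma=190$, and (ML1) yields

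$$
\exp\big(-1500\,I(190/3000)\big)\approx0.049.
$$

The worst-case model would use $\Gamma=1000$.

### 4.2. The constraint is multilinear and the means are bounded

**Theorem 2.** *Given that the $\xi_k$ are independent and supported on $[-1,1]$ with $|\mathbf E[\xi_k]|\le\mu_k\le1$, let $g$ have the form (1) and be nonpositive on the IP set of size $\Gamma$. Then*

$$
\Pr\{g(\xi)>0\}\le\inf_{\theta>0}\exp\Big(-\theta(\Gamma-d)+\sum_k\ln G_k(\theta)\Big), \tag{ML2}
$$

*where*

$$
G_k(\theta):=\mu_ke^\theta+(1-\mu_k)\min\big\{e^\theta,\ \cosh(\theta d)^{D_k/d}\big\}.
$$

*Proof.* Fix $\theta>0$, and put $c_k=\cosh(\theta d)^{D_k/d}\ge1$ and $\nu_k=|\mathbf E[\xi_k]|$. We mark some parameters, independently over $k$.

If $c_k>e^\theta$, always mark $k$. Otherwise proceed according to the mean. If it is zero, never mark $k$. If it is positive, mark $k$ only when $\xi_k>0$, and then with probability $\nu_k/\mathbf E[\max\{\xi_k,0\}]$. If it is negative, apply the same rule to $-\xi_k$. In these three cases,

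$$
\mathbf E[\xi_k\mathbf 1_{\text{unmarked}}]=0,\qquad\mathbf E[|\xi_k|\mathbf 1_{\text{marked}}]=\nu_k,\qquad\pi_k:=\Pr\{k\text{ is marked}\}\ge\nu_k.
$$

Condition on the marks and on the values of the marked parameters, and let $Z$ be the sum of the absolute values of the latter. The unmarked parameters are independent with mean zero, and the polynomial in them satisfies (2) with budget $\Gamma-Z$. By (6), the conditional probability of violation is at most

$$
e^{-\theta(\Gamma-d)}\prod_{k\text{ marked}}e^{\theta|\xi_k|}\prod_{k\text{ unmarked}}c_k.
$$

The expectation of this product factors over $k$. If $c_k>e^\theta$, the factor is at most $e^\theta=G_k(\theta)$. Otherwise, $e^{\theta s}\le1+s(e^\theta-1)$ on $[0,1]$ bounds it by

$$
(1-\pi_k)c_k+\pi_k+\nu_k(e^\theta-1)\le(1-\nu_k)c_k+\nu_ke^\theta\le G_k(\theta).\qquad\square
$$

*Remark 3.* For $d=1$ we have $G_k(\theta)=\mu_k\sinh\theta+\cosh\theta$. Thus (ML2) becomes the polyhedral case of bound (GMF1) of Guzman et al. (2016), with $\Gamma-1$ in place of $\Gamma$. For every $d$, the inequality $G_k(\theta)\le e^\theta$ shows that a parameter costs at most one unit of budget, however many terms contain it.

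### 4.3. The constraint is separately concave and the parameters are symmetric

A function is *separately concave* if it is concave in each argument while the others are fixed. This class contains all concave functions and all multilinear functions.

**Theorem 3.** *Given that the $\xi_k$ are independent, symmetric about zero and supported on $[-1,1]$, let $g(\xi)=\sum_j\varphi_j(\xi_{T_j})$, where each $\varphi_j$ is Borel measurable and $|T_j|\le d$. Suppose that $g$ is separately concave on $[-1,1]^n$ and satisfies (2). Then (6) and (ML1) hold, with $J$ taken to be the family of all nonempty subsets of the sets $T_j$.*

*Proof.* Condition on the magnitudes $r_k=|\xi_k|$. We may then write $\xi_k=r_k\varepsilon_k$ with independent uniform signs $\varepsilon_k$. Let $\hat g(s)$ be the multilinear polynomial that agrees with $g(r_1s_1,\dots,r_ns_n)$ on $\{-1,1\}^n$. Its nonconstant terms belong to $J$.

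For $s\in[-1,1]^n$, the value $\hat g(s)$ is the expectation of $g(r_1\sigma_1,\dots,r_n\sigma_n)$ over independent signs $\sigma_k$ with means $s_k$. Jensen's inequality, applied one coordinate at a time, gives

$$
\hat g(s)\le g(r_1s_1,\dots,r_ns_n).
$$

Hence $\hat g$ satisfies (2). Apply Theorem 1 to $\hat g(\varepsilon)=g(\xi)$ and average over the magnitudes. $\square$

*Remark 4.* Separate concavity cannot be omitted. For $\Gamma<n$, the function $\sum_k\xi_k^2-\Gamma$ is nonpositive on the IP set and positive at every sign vector. Such terms can be handled by first replacing each with a separately concave upper bound in the same parameters.

*Remark 5.* Symmetry cannot be omitted when $d\ge3$. Take disjoint sets $T_1,\dots,T_m$ of size $d$, put $q=(2m)^{-1/d}$, and let each $\xi_k\in\{-q,1\}$ have mean zero. The function

$$
g(\xi)=(q/2)^d-\sum_{j=1}^m\prod_{k\in T_j}\max\{\xi_k+q,0\}
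$$

is separately concave. If $\|\xi\|_1\le mq/2$, some $T_j$ has all its entries at least $-q/2$, so $g(\xi)\le0$. On the other hand, $g>0$ whenever every $T_j$ contains an entry equal to $-q$. This has probability at least $1-mq^d=1/2$, although the budget $mq/2$ is of larger order than $\sqrt m$.

## 5. A Posteriori Bounds

Once a solution $x^*$ is known, terms with $a_S(x^*)=0$ can be removed, and the protection actually achieved can replace the prescribed budget. Let $d^*$ and $N^*$ be the degree and the number of parameter occurrences of the remaining terms.

**Theorem 4.** *Given constraint (1) with independent, mean-zero parameters on $[-1,1]$, let $k^*$ be the least number of nonzero entries of a vector $u\in\{-1,0,1\}^n$ with $g(x^*,u)>0$. If there is no such vector, the probability of violation is zero. Otherwise, if $k^*>d^*$,*

$$
\Pr\{g(x^*,\xi)>0\}\le\exp\Big(-\frac{N^*}{d^*}\,I\Big(\frac{k^*-d^*}{N^*}\Big)\Big). \tag{ML3}
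$$

*Proof.* A multilinear function attains its maximum over a cube at a vertex. This gives the first assertion, and it shows that (2) holds with $\Gamma=k^*-1$. Since $k^*\le N^*$, bound (ML1) applies. $\square$

## 6. Implementation

Corollary 1.1 gives a valid set size in closed form. Bounds (ML1) and (ML2) are monotone in $\Gamma$ and can be inverted by bisection.

If the $a_S(x)$ and $a_0(x)$ are affine in $x$, condition (2) is a finite system of linear inequalities. Finding a violated one is NP-hard in general, since the case $d=2$, $\Gamma=n$ contains maximum cut. The guarantees remain valid, however, when the inner maximum is replaced by any upper bound. One compact linear formulation is

$$
\begin{aligned}
a_0(x)+\Gamma z+\sum_k\beta_k&\le0,\\
z+\beta_k&\ge\sum_{S\ni k}q_{kS}&&\forall k,\\
\sum_{k\in S}q_{kS}&\ge|a_S(x)|&&\forall S\in J,\\
z,\ \beta_k,\ q_{kS}&\ge0.
\end{aligned}
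\tag{8}
$$

Indeed, on the IP set we have $|u^S|\le|u_k|$ for each $k\in S$, and so

$$
\sum_Sa_S(x)u^S\le\sum_k|u_k|(z+\beta_k)\le\Gamma z+\sum_k\beta_k.
$$

For $d=1$, system (8) is the Bertsimas–Sim counterpart. For larger $d$ it can be more conservative than (2). For $d=2$ and an ellipsoidal set, the S-lemma gives an exact semidefinite counterpart (Ben-Tal et al., 2009).

## 7. Comparisons of *a priori* bounds

### 7.1. Comparison with attainable probabilities

**Proposition 1.** *Let $d,m\ge1$, $N=dm$ and $0\le\Gamma\le N-2d$. There is a multilinear $g$ with $m$ terms of degree $d$ that is nonpositive on the IP set of size $\Gamma$ and, for independent uniform signs, satisfies*

$$
\Pr\{g(\xi)>0\}\ge\frac1{m+1}\exp\Big(-\frac Nd\,I\Big(\frac{\Gamma+2d}N\Big)\Big).
$$

*For $d\ge2$, the same $g$ is nonpositive on the IE set with $\Omega^2=\Gamma$.*

*Proof.* Take disjoint sets $S_1,\dots,S_m$ of size $d$, and let $g(\xi)=\sum_j\xi^{S_j}-\Gamma/d$. On $[-1,1]^n$, the arithmetic–geometric mean inequality gives $|u^{S_j}|\le\frac1d\sum_{k\in S_j}|u_k|$. For $d\ge2$ it also gives $|u^{S_j}|\le\frac1d\sum_{k\in S_j}u_k^2$. This proves both feasibility statements.

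The products $\xi^{S_j}$ are independent uniform signs. The constraint is violated when exactly $\ell=\lfloor(m+\Gamma/d)/2\rfloor+1$ of them are positive. Now use the standard estimate

$$
2^{-m}\binom m\ell\ge\frac{1}{m+1}\,e^{-mI(2\ell/m-1)}
$$

and $0<2\ell/m-1\le(\Gamma+2d)/N$. $\square$

Thus, for IP sets, (ML1) is attained up to a factor $m+1$ and a shift of at most $3d$ in the budget.

**Theorem 5.** *Let $\Gamma^*(m,d,\epsilon)$ be the infimum of the IP set sizes that guarantee a violation probability of at most $\epsilon$ for all multilinear constraints with at most $m$ terms of degree at most $d$, and all independent, mean-zero parameters on $[-1,1]$. As $\epsilon\to0$ with $\ln(1/\epsilon)=o(m)$,*

$$
\Gamma^*(m,d,\epsilon)=(1+o(1))\,d\sqrt{2m\ln(1/\epsilon)},
$$

*uniformly in $d$. For $d\ge2$, the corresponding radius of the IE set is*

$$
\Omega^*(m,d,\epsilon)=(1+o(1))\,\big(2d^2m\ln(1/\epsilon)\big)^{1/4}.
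$$

*Proof.* The upper bounds follow from Corollary 1.1 and $N\le dm$.

For the lower bounds, let $\Sigma_m$ be a sum of $m$ independent uniform signs. The moderate deviation theorem (Dembo and Zeitouni, 2009, Theorem 3.7.1) gives

$$
\ln\Pr\{\Sigma_m>s\sqrt m\}=-(1+o(1))\,s^2/2\qquad\text{as }s\to\infty\text{ with }s=o(\sqrt m).
$$

Fix $\delta\in(0,1)$ and use the constraint of Proposition 1 with $\Gamma=(1-\delta)d\sqrt{2m\ln(1/\epsilon)}$. Its violation probability is $\Pr\{\Sigma_m>\Gamma/d\}=\epsilon^{(1-\delta)^2+o(1)}$. This does not depend on $d$ and eventually exceeds $\epsilon$. Let $\delta\to0$. $\square$

In particular, the dimension-free radius $\sqrt{2\ln(1/\epsilon)}$ of Ben-Tal and Nemirovski (2000) has no analogue for bilinear constraints.

### 7.2. Comparison with the linear bounds

One might try to reuse a linear bound by counting either the coefficients or the parameters. Both attempts give false guarantees. In the following examples the parameters are independent uniform signs, and $Z,Z'$ are independent standard normal variables.

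**Example 2.** Let

$$
g=\sum_{k,l=1}^s\xi_k\xi'_l-\lambda s.
$$

If the $s^2$ products are treated as separate coefficients, this constraint is protected with budget $\lambda s$, and (BS1) would give $e^{-\lambda^2/2}$. As $s\to\infty$, the true probability tends to

$$
\Pr\{ZZ'>\lambda\}\ge\Pr\{Z>\sqrt\lambda\}^2.
$$

The right side is $e^{-(1+o(1))\lambda}$ as $\lambda\to\infty$, which is far larger.

**Example 3.** Let

$$
g=-\sum_{k\ne l}\xi_k\xi_l-\frac n2=\|\xi\|_2^2-\Big(\sum_k\xi_k\Big)^2-\frac n2.
$$

This is nonpositive on the IP set with $\Gamma=n/2$, so (BS1) with $|J|=n$ would give $e^{-n/8}$. The true probability tends to $\Pr\{|Z|<1/\sqrt2\}>1/2$. Hence $N$ cannot be replaced by $n$ in Theorem 1, and a dense bilinear constraint can require a budget of order $n$.

## 8. Conclusions

For independent, bounded parameters with mean zero, the square-root budget of robust linear optimization extends to multilinear constraints. The relevant size of a constraint is its degree multiplied by its number of parameter occurrences. For interval + polyhedral sets, the resulting exponent is optimal over this class and is attained by products with no shared parameters. The guarantee extends to bounded means and, under symmetry, to sums of separately concave functions of few parameters.

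We have not determined the factor in front of the exponential. In particular, it remains open whether the binomial bounds for symmetric linear constraints also hold for products with shared parameters.
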